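# Approximation Theory for Preference Models Beyond Score Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) represents preferences by one score per response, which leaves an irreducible risk when labels are pooled from annotators who disagree. We study how fast this risk can be removed by assigning $k$ numbers to each response. Our approximation bounds are uniform over all populations of Bradley–Terry annotators, response spaces and sampling distributions. We show that the standard extension, a sigmoid applied to an antisymmetric bilinear form, has no polynomial rate: for some populations of $m$ annotators, excess logistic risk $1/m$ requires dimension $m^{\Omega(\log m)}$. In contrast, mixtures of $k$ DPO scores have worst-case excess risk $\Theta(1/k)$, which no Lipschitz architecture improves by more than a logarithm. Bilinear forms without the sigmoid have worst-case squared error $\Theta(\log^2k/k)$, with both logarithms necessary. Finally, any population of Hölder-smooth annotators can be learned, with no structural error, at the minimax rate for a single annotator.

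## 1 Introduction

Preference data for language models are collected from many people. Each person may be well described by a reward function, but the pooled comparison probabilities generally are not. DPO (Rafailov et al., 2023) nevertheless fits one score, following Bradley and Terry (1952).

Wills et al. (2026) quantify the resulting error. They bound the best excess logistic risk of a score difference in terms of the triangle-curl of the preference log-odds, and show that for bounded models nonzero curl creates a floor that network capacity cannot lower. They leave open the development of richer models that represent nonzero curl.

Such models give each response a vector in place of a score. The usual choice adds an antisymmetric bilinear form to the logit (Chen and Joachims, 2016; Balduzzi et al., 2018; Zhang et al., 2025). It can represent any finite table of log-odds if the dimension grows with the number of responses. For language models that number is astronomical, so the relevant question is what a fixed dimension achieves.

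We study this question for pooled preferences. The answer depends on where the sigmoid is placed.

**Contributions.** The table gives the worst-case errors with $k$ outputs per response. No smoothness or boundedness is assumed, and the number of annotators is arbitrary.

| Model | Loss | Worst-case error |
|---|---|---|
| Mixture of DPO scores | logistic or squared | $\Theta(1/k)$ |
| Any $L$-Lipschitz comparison rule | logistic | $\Omega(1/(k\log(2kL)))$ |
| Bilinear logit | logistic | at least $e^{-O(\sqrt{\log k})}$ |
| Bilinear probability | squared | $\Theta(\log^2k/k)$ |

Our main result is the separation between the first and third rows. To guarantee excess risk $\varepsilon$, a mixture needs $\Theta(1/\varepsilon)$ scores, while a bilinear logit needs dimension $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$. The fourth row shows that removing the sigmoid restores a polynomial rate. Its lower bound uses a new construction of mixtures of rankings whose singular values decay as slowly as possible. We also prove a minimax-optimal finite-sample bound that contains no curl term.

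### 1.1 Related Works

Limitations of a single reward are studied by Gölz et al. (2025), Pukdee et al. (2026) and Wills et al. (2026). Mixtures of rewards are used by Chakraborty et al. (2024) and Chidambaram et al. (2024). The closest approximation result is that of Halpern et al. (2025), who show that $O(1/\varepsilon)$ rewards match a population to squared error $\varepsilon$. Our mixture upper bound is its logistic analogue. It follows from Maurey's sampling argument (Pisier, 1981; Li and Barron, 1999) and the classical analysis of add-one smoothing, and we claim no new technique for it. Our contribution on mixtures is the matching lower bound.

Low-rank preference models are analyzed by Rajkumar and Agarwal (2016) and Lee and Chen (2025), who take exact or approximate low rank as a hypothesis. We ask whether pooling implies that hypothesis. For one strongly transitive matrix, rank $k$ gives squared error $O(1/k)$ (Shah et al., 2017). Shah et al. (2019) treat sums of boundedly many such monotone matrices. The logarithmic factorization norm of a ranking is classical (Kwapień and Pełczyński, 1970; Hazan et al., 2012) and underlies our $\log^2k/k$ upper bound. To our knowledge, the necessity of this loss is new.

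Our lower bound for bilinear logits uses the dual-witness idea of the pattern matrix method (Sherstov, 2011), together with specialized voters in the spirit of McGarvey (1953). The finite-sample bound uses hyperbolic-cross approximation (Dũng et al., 2018).

## 2 Background and Problem Setup

We use the sampling model of Wills et al. (2026). An observation is $(X,Y,Y',A)$. Given the prompt $X$, the responses $Y,Y'$ are independent draws from $p(\cdot\mid X)$. The label $A\in\{-1,1\}$ equals $1$ with conditional probability $\eta(X,Y,Y')$. Write $\sigma(t)=(1+e^{-t})^{-1}$ and $\Delta_s(x,y,y')=s(x,y)-s(x,y')$. DPO fits predictors of the form $\sigma(\Delta_s)$.

**Assumption 1 (Pooled preferences).** There are a probability measure $\nu$ and jointly measurable rewards $r_\theta(x,y)$ such that
$$\eta=\int\sigma(\Delta_{r_\theta})\,d\nu(\theta).$$

A deterministic annotator, who follows a ranking and splits ties evenly, is the limit of $\sigma(\lambda\Delta_r)$ as $\lambda\to\infty$.

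**Risks.** For a predicted probability $q(x,y,y')$, let
$$\mathcal E(q)=\mathbb E\,\mathrm{kl}(\eta,q),\qquad \mathcal D(q)=\mathbb E(q-\eta)^2,$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Thus $\mathcal E(\sigma(f))$ is the excess logistic risk of $f$. Pinsker's inequality gives $\mathcal E\ge2\mathcal D$. The decision rule $\operatorname{sign}(q-\frac12)$ loses at most $2\sqrt{\mathcal D(q)}$ in contextual preference accuracy (CPA), the probability of predicting $A$ correctly.

**Hypothesis spaces.** Let $\mathcal W_k$ consist of the kernels
$$W(x,y,y')=\langle e(x,y),Je(x,y')\rangle,$$
where $e$ is any measurable map into $\mathbb R^k$ and $J$ is skew-symmetric. Define
$$
\begin{aligned}
\mathcal M_k&=\Big\{\textstyle\sum_{j=1}^kw_j(x)\,\sigma(\Delta_{s_j}):\ w_j\ge0,\ \sum_jw_j=1\Big\},\\
\mathcal G_k&=\{\sigma(\Delta_s+W):\ W\in\mathcal W_k\},\\
\mathcal P_k&=\{\tfrac12+W:\ W\in\mathcal W_k\},
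\end{aligned}
$$
with arbitrary measurable scores. Members of $\mathcal P_k$ may leave $[0,1]$, so we evaluate them by $\mathcal D$.

For $L\ge1$, let $\mathcal N_{k,L}$ contain all predictors $\Phi(x,e(x,y),e(x,y'))$ such that $e$ takes values in $[0,1]^k$ and $\Phi$ is $L$-Lipschitz in the embeddings for the supremum norm. The rule $\Phi$ may be chosen with knowledge of $\eta$.

The worst-case structural errors of a class $\mathcal Q$ are
$$\mathsf E(\mathcal Q)=\sup\inf_{q\in\mathcal Q}\mathcal E(q),\qquad \mathsf D(\mathcal Q)=\sup\inf_{q\in\mathcal Q}\mathcal D(q).$$
The suprema run over all prompt and response spaces, sampling distributions and pooled preferences. We write $\mathsf E_\delta$ when the supremum is restricted to $\delta\le\eta\le1-\delta$. Since scores and embeddings are unrestricted, lower bounds on these quantities hold for networks of every size.

The letters $c,C$ denote positive constants, which are absolute except in Theorem 7 and its proof. All proofs are in the Appendix.

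## 3 Approximation Error of Score Mixtures

We first determine the benchmark against which other models should be measured.

**Theorem 2.** *For every $k\ge1$,*
$$\frac ck\le2\,\mathsf D(\mathcal M_k)\le\mathsf E(\mathcal M_k)\le\log\Big(1+\frac1k\Big).$$
*Moreover, for every $L\ge1$,*
$$\mathsf E(\mathcal N_{k,L})\ge\frac{c}{k\log(2kL)}.$$

The upper bound uses fixed weights and holds however large the triangle-curl is. The first lower bound allows the fitted scores to be unrelated to those of any annotator. The second shows that a learned comparison network with a polynomial Lipschitz constant can gain at most a logarithm over a mixture.

## 4 Approximation Error of Preference Embeddings

### 4.1 Bilinear Logits

The class $\mathcal G_k$ repairs DPO directly, by adding to the logit a term with nonzero curl. The next theorem shows that this repair can be very inefficient.

**Theorem 3.** *There is $\delta_0>0$ such that, for all $k\ge2$ and $0<\delta\le\delta_0$,*
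$$c\,\delta\,k^{-C/\log(1/\delta)}\le\mathsf E_\delta(\mathcal G_k)\le C\,k^{-c\delta}.\tag{1}$$
*Consequently,*
$$\mathsf E(\mathcal G_k)\ge c\,e^{-C\sqrt{\log k}}.\tag{2}$$
*For every sufficiently large $m$, there is a preference $\eta\in\mathcal M_m$ on a finite response set such that every $q\in\mathcal G_k$ with $\mathcal E(q)\le1/m$ has $k\ge m^{c\log m}$.*

When preference probabilities are bounded away from zero and one, the rate is polynomial, but its exponent tends to zero as that restriction is relaxed. Without it, the rate is slower than every power of $k$.

The hard population has a simple form. Most annotators prefer one group of responses to another, and several small minorities dissent for independent reasons. Their contributions to $\eta$ add. Taking log-odds creates products of all these contributions. A product of $j$ terms, each of rank $N$, has rank $N^j$, while its coefficient is at least $12^{-j}$ regardless of $N$.

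### 4.2 Bilinear Probabilities

These products do not arise if the bilinear form predicts the probability itself.

**Theorem 4.** *For every $k\ge2$,*
$$c\,\frac{\log^2k}{k}\le\mathsf D(\mathcal P_k)\le C\,\frac{\log^2k}{k}.$$

For a single annotator the error is $O(1/k)$, so pooling costs a factor of $\log^2k$ and no more. In spectral terms, the largest possible $k$-th singular value of the kernel $\eta-\frac12$ has order $\log k/k$.

A ranking spreads its nuclear norm evenly over logarithmically many scales, and ordinarily these scales produce singular values of very different sizes. The lower bound constructs a population in which they all produce singular values of the same size.

**Remark 5.** Suppose $\mathcal D(q)\le\varepsilon^2\le\frac14$, and let $\bar q$ be $q$ clipped to $[\varepsilon,1-\varepsilon]$. Then $|\bar q-\eta|\le\max\{|q-\eta|,\varepsilon\}$. Bounding relative entropy by $\chi^2$ divergence gives $\mathcal E(\bar q)\le4\varepsilon$. Clipped bilinear probabilities therefore attain excess logistic risk $O(\log k/\sqrt k)$, which (2) rules out for bilinear logits. The sign of the same bilinear form has excess CPA $O(\log k/\sqrt k)$, so the obstruction in Theorem 3 concerns probabilities and does not extend to decisions.

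## 5 Finite-Sample Generalization

The generalization bound of Wills et al. (2026) assumes a Hölder score potential and retains a triangle-curl term. We place the Hölder condition on the individual annotators, and ask how many additional samples are needed to remove that term.

**Assumption 6.** Let $\mathcal X=[0,1]^{d_1}$ and $\mathcal Y=[0,1]^{d_2}$, with $d_1,d_2\ge1$ and $d=d_1+d_2$. For some $\beta\in(0,1]$ and $B>0$, every reward satisfies $|r_\theta|\le B$ and $|r_\theta(z)-r_\theta(z')|\le B\|z-z'\|_\infty^\beta$.

**Theorem 7.** *There is a finite set $\mathcal Q_n$ of finite score mixtures, depending only on $(n,d_1,d_2,\beta,B)$, with the following property. Under Assumptions 1 and 6, the minimizer $\hat q$ over $\mathcal Q_n$ of the empirical logistic risk on $n$ independent observations satisfies*
$$\mathcal E(\hat q)\le C\Big(n^{-2\beta/(2\beta+d)}+\frac{\log(2/\alpha)}n\Big)$$
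*with probability at least $1-\alpha$. Every estimator has worst-case expected excess risk at least $c\,n^{-2\beta/(2\beta+d)}$, even for a single annotator. The constants depend only on $(d_1,d_2,\beta,B)$.*

Thus arbitrary heterogeneity leaves the minimax rate unchanged, and annotator identities are not needed. Treating $\eta$ as a general Hölder function would replace $d$ by $d+d_2$.

## 6 Conclusion

We compared three ways of removing the structural error of DPO on pooled preferences. Score mixtures have rate $1/k$, bilinear probabilities have squared-error rate $\log^2k/k$, and bilinear logits have no polynomial rate. Under Hölder smoothness, removing the structural error does not change the statistical rate.

Several questions remain. We have not determined the exact rate for $\mathcal G_k$, since the exponents in (1) do not match. The lower bounds in Theorems 3 and 4 allow arbitrary processing of each embedding, but not a further nonlinearity applied to the bilinear form. For such models we have only the Lipschitz bound of Theorem 2. The separations are asymptotic, with unoptimized constants, and the estimator in Theorem 7 is not computationally efficient.

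## A Omitted Proofs

The lower bounds in Theorems 2–4 use a single prompt, which we suppress. In lower bounds for $\mathsf D$ we may use deterministic annotators. Indeed, they are limits of Bradley–Terry annotators, and $\inf_q\sqrt{\mathcal D(q)}$ is 1-Lipschitz in $\eta\in L^2$.

For a kernel $K$, write $K^\top(x,y,y')=K(x,y',y)$. The map $K\mapsto(K-K^\top)/2$ is a contraction in $L^2$. It sends a sum of $\ell$ products $u(x,y)v(x,y')$ into $\mathcal W_{2\ell}$.

We begin with an expansion of a single annotator. Let $\mathcal I_t$ be the dyadic intervals of length $2^{-t}$ in $[0,1]$.

**Lemma 8.** *Fix a prompt and a score $s$. In $L^2(p\otimes p)$,*
$$\sigma(s(y)-s(y'))=c_\emptyset(y')+\sum_{t\ge0}\sum_{I\in\mathcal I_t}h_I(y)c_I(y'),$$
*where $0\le c_\emptyset\le1$, $c_I\ge0$, $\mathbb E|h_I|\le|I|$, and*
$$\sum_{I\in\mathcal I_t}|h_I|\le1,\qquad\sum_{I\in\mathcal I_t}c_I\le1.$$
*The sum of the terms with $t\ge T$ has squared norm at most $2^{-T}$.*

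*Proof.* Let $F$ be the distribution function of $s(Y)$. Given $Y$, draw $U$ uniformly from $[F(s(Y)-),F(s(Y))]$. Then $U$ is uniform on $[0,1]$ and $F^{-1}(U)=s(Y)$ almost surely.

For fixed $y'$, the function $G(u)=\sigma(F^{-1}(u)-s(y'))$ is nondecreasing with values in $[0,1]$. Its oscillations $o_I$ on the intervals of $\mathcal I_t$ therefore sum to at most one.

Let $H_I$ equal $1$ on the right half of $I$, $-1$ on the left half, and $0$ elsewhere. The Haar coefficients $c_I=|I|^{-1}\int GH_I$ lie in $[0,o_I]$, and $c_\emptyset=\int G$. The remainder after $T$ levels has squared norm at most $2^{-T}\sum_{I\in\mathcal I_T}o_I^2\le2^{-T}$.

Now take conditional expectations given $(Y,Y')$, and set $h_I(y)=\mathbb E[H_I(U)\mid Y=y]$. The construction is jointly measurable in the prompt and in any parameter of $s$. ∎

### A.1 Proof of Theorem 2

**Upper bound.** Draw $\theta_1,\dots,\theta_{k-1}$ independently from $\nu$, put $g_j=\sigma(\Delta_{r_{\theta_j}})$, and set
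$$q=\frac{1+\sum_{j<k}g_j}{k+1}.$$
This belongs to $\mathcal M_k$, the last score being constant. At a fixed triple, $\sum_jg_j$ is a conditional expectation of a $\mathrm{Bin}(k-1,\eta)$ variable. By convexity,
$$\mathbb E\frac1{1+\sum_jg_j}\le\mathbb E\frac1{1+\mathrm{Bin}(k-1,\eta)}\le\frac1{k\eta}.$$
The same holds with $1-g_j$ and $1-\eta$. Jensen's inequality gives
$$\mathbb E\,\mathrm{kl}(\eta,q)\le\log\mathbb E\Big[\frac{\eta^2}q+\frac{(1-\eta)^2}{1-q}\Big]\le\log\frac{k+1}k.$$
Integrating over triples shows that some realization of the $\theta_j$ attains the bound.

**The hard population.** Let $Y$ be uniform on $\{\pm1\}^{2m}$, divided into blocks $Y^{(1)},\dots,Y^{(m)}$ of two coordinates. There are $m$ equally likely annotators. Annotator $i$ ranks responses by block $i$, in the order
$$(+,+)\succ(-,+)\succ(-,-)\succ(+,-).$$
For a kernel $g$, define the matrix $\Gamma(g)=\mathbb E[g(Y,Y')\,YY'^\top]$. Summing over the sixteen pairs of block values shows that $\Gamma(\eta)$ is block diagonal, with blocks
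$$\frac1{8m}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Its $2m$ singular values all equal $1/(8m)$.

**Lower bound for mixtures.** For a unit vector $w$ we have $\mathbb E\langle w,Y\rangle^4\le3$. Hence, for $|\phi|\le1$, Hölder's inequality gives
$$\|\mathbb E[Y\phi(Y)]\|_2\le3^{1/4}(\mathbb E|\phi|)^{3/4}.$$
The image under $\Gamma$ of level $t$ in Lemma 8 therefore has nuclear norm at most
$$\sqrt3\,2^{-3t/4}\sum_{I\in\mathcal I_t}(\mathbb Ec_I)^{3/4}\le\sqrt3\,2^{-t/2}.$$
The sum of these bounds over $t\ge14$ is less than $1/16$. The remaining terms have total rank at most $2^{14}$. By convexity of the nuclear norm, every $q\in\mathcal M_k$ satisfies
$$\Gamma(q)=\Gamma_0+\Gamma_1,\qquad\operatorname{rank}\Gamma_0\le2^{14}k,\qquad\|\Gamma_1\|_*\le\tfrac1{16}.$$

Take $m=2^{14}k$. The Eckart–Young–Mirsky theorem gives $\|\Gamma(\eta)-\Gamma_0\|_*\ge1/8$, so $\|\Gamma(\eta-q)\|_*\ge1/16$. By Bessel's inequality,
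$$\mathcal D(q)\ge\|\Gamma(\eta-q)\|_F^2\ge\frac{\|\Gamma(\eta-q)\|_*^2}{2m}\ge\frac1{512m}.$$

**Lower bound for Lipschitz rules.** Use the same population with $m=\lceil C_0k\log(2kL)\rceil$, and let $M=\lceil Lm\rceil$. For a large absolute $C_0$, we have $m\ge512$ and $k\log M\le m/64$.

Given $q\in\mathcal N_{k,L}$, round its first embedding to a grid with $M^k$ cells. This produces $\tilde q$ with $|q-\tilde q|\le1/m$, which depends on $Y$ only through the cell $Z$ containing $e(Y)$.

The correlation of $\eta(y,\cdot)$ with the first coordinate of block $i$ is $\psi(y^{(i)})/m$, for a function with $|\psi|\le1/2$. The formula for $\Gamma(\eta)$ shows that $\operatorname{Var}\psi\ge1/64$. Pinsker's inequality bounds the variance of $\mathbb E[\psi(Y^{(i)})\mid Z]$ by half the mutual information $I(Y^{(i)};Z)$. Since the blocks are independent, these informations sum to at most $k\log M$. Bessel's inequality in $y'$ now gives
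$$\mathcal D(\tilde q)\ge\frac1{m^2}\sum_i\mathbb E\operatorname{Var}\big(\psi(Y^{(i)})\mid Z\big)\ge\frac1{m^2}\Big(\frac m{64}-\frac{k\log M}2\Big)\ge\frac1{128m}.$$
The triangle inequality yields $\mathcal D(q)\ge1/(512m)$. Both logistic lower bounds follow from $\mathcal E\ge2\mathcal D$. ∎

### A.2 Proof of Theorem 3

**Lemma 9.** *There is an absolute $N_0$ with the following property. For all integers $N\ge N_0$ and odd $j\ge1$, there is a population of $jN$ Bradley–Terry annotators on a finite set such that $\frac1{4N}\le\eta\le1-\frac1{4N}$ and*
$$\inf_{q\in\mathcal G_k}\mathcal E(q)\ge\frac{144^{-j}}{1536\,N}\qquad\text{whenever }k+2<N^{j/4}.$$

*Proof.* **Step 1: the population.** Let $\mathcal A=[N]^j$ and $\mathcal B=\{\pm1\}^{j\times N}$. The response set is their disjoint union, and $p$ spreads mass $1/2$ uniformly over each. The annotators $(i,l)\in[j]\times[N]$ are equally likely, with rewards
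$$r_{il}(a)=-R\,\mathbf 1\{a_i\ne l\},\qquad r_{il}(b)=-b_{il}\log3,$$
where $R$ is large.

For $(a,b)\in\mathcal A\times\mathcal B$, set $z_i=b_{i,a_i}$ and $\bar z=j^{-1}\sum_iz_i$. Then
$$0\le\eta(a,b)-\frac{2+\bar z}{4N}\le3e^{-R}.$$
For $N\ge4$, pairs within either group have $\eta\in[0.1,0.9]$. So the stated bounds on $\eta$ hold for large $R$, and the log-odds $f^*$ satisfy $|f^*|\le\Lambda:=\log(4N)$.

From now on, expectations and norms refer to the uniform distribution on $\mathcal A\times\mathcal B$. Under it, the $z_i$ are independent uniform signs.

**Step 2: a witness.** Let $\chi=\prod_iz_i$. The functions $\chi(a,\cdot)$ are distinct Walsh characters, so they are orthonormal. Cauchy–Schwarz and Bessel's inequality give
$$|\mathbb E[\chi(a,b)u(a)v(b)]|\le N^{-j/2}\|u\|_2\|v\|_2.\tag{3}$$

As $R\to\infty$, $f^*(a,b)$ tends to $F(\bar z)$, where $F(t)=\log(2+t)-\log(4N-2-t)$. Since $j$ is odd, for $|t|\le1$,
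$$F^{(j)}(t)=(j-1)!\big[(2+t)^{-j}+(4N-2-t)^{-j}\big]\ge(j-1)!\,3^{-j}.$$
Let $U_1,\dots,U_j$ be independent and uniform on $[-1,1]$, with average $\bar U$. Applying the identity $\frac12(\phi(1)-\phi(-1))=\mathbb E\phi'(U_i)$ in each coordinate gives
$$\mathbb E[\chi F(\bar z)]=j^{-j}\,\mathbb EF^{(j)}(\bar U)\ge\frac{(3e)^{-j}}j>12^{-j}=:\gamma.$$
Fix a finite $R$ large enough that $\mathbb E[\chi f^*]\ge\gamma$.

**Step 3: an $L^1$ rank bound.** Suppose that $f$ has rank $r$ on $\mathcal A\times\mathcal B$ and $\|f-f^*\|_1<\gamma/4$. Choose an Auerbach basis of the span of the functions $f(\cdot,b)$ in $L^1(\mathcal A)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then
$$f(a,b)=\sum_{l=1}^ru_l(a)v_l(b),\qquad\|u_l\|_1=1,\qquad|v_l(b)|\le V(b):=\|f(\cdot,b)\|_1,$$
and $\mathbb EV\le2\Lambda$.

Put $\kappa=\gamma/(8\Lambda)$, and define
$$\mathcal A'=\Big\{\sum_l|u_l|\le r/\kappa\Big\},\qquad\mathcal B'=\{V\le2\Lambda/\kappa\}.$$
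By Markov's inequality, each set has probability at least $1-\kappa$. Therefore
$$\mathbb E[\chi f\mathbf 1_{\mathcal A'\times\mathcal B'}]\ge\gamma-2\kappa\Lambda-\gamma/4=\gamma/2.$$
On the other hand, $\|u_l\mathbf 1_{\mathcal A'}\|_2^2\le r/\kappa$ and $\|v_l\mathbf 1_{\mathcal B'}\|_2^2\le4\Lambda^2/\kappa$. By (3), the same expectation is at most $16\Lambda^2r^{3/2}N^{-j/2}/\gamma$. Hence
$$r^3\ge\frac{\gamma^4N^j}{1024\,\Lambda^4}\ge N^{3j/4},$$
provided $N_0$ is so large that $1024\cdot12^4\Lambda^4\le N^{1/4}$.

**Step 4: the logistic risk.** The logit $f$ of any $q\in\mathcal G_k$ has rank at most $k+2<N^{j/4}$. Step 3 therefore gives $\|f-f^*\|_1\ge\gamma/4$.

Integrating $\sigma'(u+t)\ge\sigma'(u)e^{-|t|}$ twice shows that
$$\mathrm{kl}(\eta,\sigma(f))\ge\eta(1-\eta)\,\varphi(|f-f^*|),\qquad\varphi(t)=e^{-t}+t-1.$$
The function $\varphi$ is convex and increasing on $[0,\infty)$, with $\varphi(t)\ge t^2/3$ on $[0,1]$. The set $\mathcal A\times\mathcal B$ has $(p\otimes p)$-probability $1/4$, and $\eta(1-\eta)\ge1/(8N)$ on it. Jensen's inequality gives
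$$\mathcal E(q)\ge\frac{\varphi(\gamma/4)}{32N}\ge\frac{\gamma^2}{1536N}.\qquad∎$$

**Lower bounds in Theorem 3.** Take $N=\lfloor1/(4\delta)\rfloor$, and let $j$ be the smallest odd integer exceeding $4\log(k+2)/\log N$. Since $4\log144<20$, Lemma 9 gives
$$\mathsf E_\delta(\mathcal G_k)\ge c\,\delta\,(k+2)^{-20/\log N}.$$
This implies the left side of (1). Choosing $\delta=\delta_0e^{-\sqrt{\log k}}$ gives (2).

For the last assertion, take $N=\lfloor\sqrt m\rfloor$ and the largest odd $j$ with $144^j\le m^{1/4}$. For large $m$, we have $jN\le m$ and the risk bound in Lemma 9 exceeds $1/m$. Also $N^{j/4}-2\ge m^{c\log m}$.

**Upper bound in (1).** Let $T$ be the largest integer with $2\cdot512^T\le k$. If $T<1/\delta$, the predictor $q=1/2$ suffices for a suitable $C$. Assume therefore that $T\ge1/\delta$.

Draw $\theta_1,\dots,\theta_T$ from $\nu$. Add independent standard Gumbel variables to $r_{\theta_i}(X,Y)$ and $r_{\theta_i}(X,Y')$, and call the results $\xi_i$ and $\xi_i'$. Given the triple, $V=\#\{i:\xi_i>\xi_i'\}$ has law $\mathrm{Bin}(T,\eta)$.

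The harmonic numbers satisfy $\mathsf H_v=\int_0^1\frac{1-t^v}{1-t}\,dt$, from which
$$\mathbb E[\mathsf H_V-\mathsf H_{T-V}\mid X,Y,Y']=\sum_{l=1}^T\frac{\eta^l-(1-\eta)^l}l.$$
This differs from $f^*$ by at most $(1-\delta)^T/(T\delta)\le e^{-\delta T}$.

Now fix the prompt and the $\theta_i$, so that the vectors $\xi$ and $\xi'$ are independent. We refine a partition of their joint range into product sets. In a cell $E\times E'$ of positive probability, take the first comparison $i$ not yet marked as decided. Split both $E$ and $E'$ according to whether coordinate $i$ exceeds a median of $\xi_i$ given $E$. Mark the comparison as decided when $\xi_i$ and $\xi_i'$ fall on opposite sides.

The conditional law on the cell is a product and $\xi_i$ has no atoms, so this event has conditional probability exactly $1/2$. After $4T$ rounds there are at most $256^T$ cells. By Hoeffding's inequality, some comparison remains undecided with probability at most $e^{-T/2}$.

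Let $Z$ equal $\mathsf H_V-\mathsf H_{T-V}$ on the fully decided cells and zero elsewhere. It is constant on each cell. Averaging it over the Gumbel variables gives a sum of at most $256^T$ products $u(x,y)v(x,y')$, bounded in absolute value by $T$.

Average $2^T$ independent copies of this random kernel and antisymmetrize. The result $W\in\mathcal W_k$ satisfies
$$\mathbb E\|W-f^*\|_2^2\le\big(e^{-\delta T}+Te^{-T/4}\big)^2+T^22^{-T}\le Ce^{-\delta T/2}.$$
Finally, $\sigma'\le1/4$ implies $\mathcal E(\sigma(W))\le\|W-f^*\|_2^2/8$. ∎

### A.3 Proof of The Rate in Theorem 4

**Upper bound.** Put $T=\lceil\log_2k\rceil$ and $\ell=\lfloor k/2\rfloor$. Draw $\theta\sim\nu$ and apply Lemma 8 to $r_\theta$ at each prompt, with $h_\emptyset=1$. For independent uniform signs $\epsilon_I$, set
$$u=\sum_I\epsilon_Ih_I,\qquad v=\sum_I\epsilon_Ic_I,$$
where the sums include $\emptyset$ and the levels $t<T$.

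The mean of $u(y)v(y')$ is within $2^{-T/2}$ of $\eta$ in $L^2$. By Cauchy–Schwarz and the fourth-moment bound for sign sums, its second moment at each point is at most
$$3\Big(\sum_Ih_I(y)^2\Big)\Big(\sum_Ic_I(y')^2\Big)\le3(T+1)^2.$$
The average $K$ of $\ell$ independent copies thus has expected squared error at most $2^{-T}+3(T+1)^2/\ell$. Since $\eta-\frac12=(\eta-\eta^\top)/2$, some realization of $\frac12+(K-K^\top)/2\in\mathcal P_k$ satisfies the same bound.

**Lower bound.** Identify a linear order on a finite set with its sign matrix $S$, where $S(y,y')=1$ if $y\succ y'$, and $S^\top=-S$. Call a matrix $M$ *admissible* if there is a random pair $(S,u)$, consisting of a linear order and a sign vector, such that
$$\mathbb E[u(y)u(y')]=\mathbf 1\{y=y'\},\qquad M(y,y')=\mathbb E[S(y,y')u(y)u(y')].$$

For $Q$ a power of two, let $\mathcal Z_Q=[Q^2]^{Q-1}$. Define a matrix $G_Q$ on $\mathcal Z_Q$ whose entry is $1$ on the diagonal, $1/Q$ for points differing in exactly one coordinate, and $0$ otherwise.

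**Lemma 10.** *Let $M$ be admissible.*

1. *$\frac12+M/6$ is the pooled preference of deterministic annotators.*
2. *The Kronecker sum $M^{\oplus4}=\sum_{i=1}^4I^{\otimes(i-1)}\otimes M\otimes I^{\otimes(4-i)}$ is admissible.*
3. *$G_Q\otimes M$ is admissible.*

*Proof.* (1) Given $(S,u)$, sort first by $u$, in a uniformly random direction, and then by $S$. Averaged over the direction, this order has entries
$$S(y,y')\,\frac{1+u(y)u(y')}2.$$
Use it with probability $2/3$, and use $-S$ with probability $1/3$. The mean sign matrix is $M/3$, which is $2\eta-1$.

(2) Take four independent copies $(S_i,u_i)$. Use the lexicographic order and the signs $u(y)=\prod_iu_i(y_i)$, which are again uncorrelated. If $y$ and $y'$ first differ at coordinate $i$, the resulting entry is
$$M(y_i,y_i')\prod_{l>i}\mathbf 1\{y_l=y_l'\},$$
as required.

(3) Index the coordinates of $\mathcal Z_Q$ by the nonzero elements $a$ of the field $\mathbb F_Q$. Let $h_a:[Q^2]\to\mathbb F_Q$ be independent uniformly random functions, independent of $(S,u)$. Fix a nontrivial additive character $\psi:\mathbb F_Q\to\{\pm1\}$, and put
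$$b(z)=\sum_aa\,h_a(z_a),\qquad v(z)=\psi\Big(\sum_ah_a(z_a)\Big).$$
On the coordinates where $z$ and $z'$ differ, the differences $D_a=h_a(z_a)-h_a(z_a')$ are independent and uniform. Hence $\mathbb E[v(z)v(z')]=\mathbf 1\{z=z'\}$. Moreover,
$$\mathbb E\big[\mathbf 1\{b(z)=b(z')\}\,v(z)v(z')\big]=G_Q(z,z').\tag{4}$$
Indeed, if exactly one coordinate differs, the indicator forces $D_a=0$, which has probability $1/Q$. If at least two differ, then $(\sum_aaD_a,\sum_aD_a)$ is uniform on $\mathbb F_Q^2$, and the expectation vanishes.

Fix linear orders on $\mathbb F_Q$ and $\mathcal Z_Q$. Sort the pairs $(z,y)$ first by $b(z)$, then by $S$, and then by $z$, using independent random directions in the first and third comparisons. Averaged over these directions, the sign matrix is $\mathbf 1\{b(z)=b(z')\}S(y,y')$. With the signs $v(z)u(y)$, equation (4) gives $G_Q\otimes M$. ∎

**Lemma 11.** *There is an absolute $C_1$ such that the following holds for every integer $H\ge1$. On some set of size $n\le\exp(C_14^H)$, with the uniform distribution, there is a population of deterministic annotators for which the integral operator with kernel $\eta-\frac12$ has $K$ singular values at least $4^H/(96K)$, for some $4\le K\le n$.*

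*Proof.* On $\{0,1\}$, take independent uniform signs $u(0),u(1)$ and let $S(1,0)=u(0)u(1)$. This shows that
$$M_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$
is admissible. Set $Q_h=2^{h+3}$ and
$$M_h=G_{Q_h}\otimes M_{h-1}^{\oplus4}.$$
These matrices are admissible by Lemma 10. Their sizes satisfy $n_h=Q_h^{2(Q_h-1)}n_{h-1}^4$, so
$$\log n_H\le4^H\Big(\log2+2\sum_{h\ge1}4^{-h}Q_h\log Q_h\Big)=:C_14^H.$$

We next compute the spectrum. Let $E_a$ act as the all-ones matrix on coordinate $a$ of $\mathcal Z_Q$ and as the identity on the others. Then $G_Q=(I+\sum_aE_a)/Q$. A uniformly chosen eigenvalue of $G_{Q_h}$ therefore has the law of
$$\omega_h=Q_h^{-1}+Q_h\,\mathrm{Bin}(Q_h-1,Q_h^{-2}).$$
By the Bonferroni inequalities, $\pi_h=\mathbb P(\omega_h\ge Q_h)$ satisfies
$$Q_h^{-1}(1-2/Q_h)\le\pi_h\le Q_h^{-1}.$$

Eigenvalues add under Kronecker sums and multiply under tensor products. Consider the complete 4-ary tree of height $H$. Give each vertex $v$ of height $h\ge1$ an independent copy $\omega_v$ of $\omega_h$, and each leaf $l$ an independent uniform sign $\epsilon_l$. A uniformly chosen eigenvalue of the Hermitian matrix $\mathrm iM_H$ has the law of
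$$\lambda=\sum_{l}\epsilon_l\prod_{v\text{ above }l}\omega_v.$$

Call a vertex of height $h$ open if $\omega_v\ge Q_h$. Let $p_h$ be the probability that a given vertex of height $h$ starts an open path down to height one. Then $p_1=\pi_1$ and $p_h\le1/Q_h$. For $h\ge2$,
$$p_h=\pi_h\big(1-(1-p_{h-1})^4\big)\ge4\pi_hp_{h-1}\big(1-\tfrac32p_{h-1}\big)\ge\frac{4p_{h-1}}{Q_h}\Big(1-\frac5{Q_h}\Big).$$
Put $\Pi=\prod_{h=1}^HQ_h$. Since $2/Q_1+\sum_{h\ge2}5/Q_h=7/16$, we obtain $p_H\ge4^{H-1}/(2\Pi)$.

If the root starts an open path, some leaf has coefficient at least $\Pi$. Given all other variables, at least one of the two signs at that leaf makes $|\lambda|\ge\Pi$. Thus, with $n=n_H$, the number $K$ of singular values of $M_H$ that are at least $\Pi$ satisfies
$$K\ge\frac{np_H}2\ge\frac{n4^H}{16\,\Pi}.$$
Since $n\ge\Pi^2$ and $\Pi\ge16$, we have $K\ge4$.

Take $\eta=\frac12+M_H/6$. Passing to the integral operator divides singular values by $n$, so $K$ of them are at least $\Pi/(6n)\ge4^H/(96K)$. ∎

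To complete the proof, suppose that $\log k\ge4C_1$, and take the largest $H$ with $C_14^H\le\log k$. In Lemma 11 we then have $K\le k$. Set $t=\lceil4k/K\rceil$, so that $t(K-2)\ge2k$ and $tK\le5k$.

On the $t$-fold product of the response set, let each annotator choose a coordinate uniformly and judge only that coordinate. This gives the pooled preference
$$\tilde\eta(y,y')=\frac1t\sum_{i=1}^t\eta(y_i,y_i').$$
Compress the operator $\tilde\eta-\frac12$ to the span of the mean-zero functions of single coordinates. The result is block diagonal, and each of its $t$ blocks is $1/t$ times the compression of $\eta-\frac12$ to mean-zero functions. That compression changes the operator by rank at most two.

Compression cannot increase singular values. Hence $\tilde\eta-\frac12$ has at least $t(K-2)\ge2k$ singular values of size at least
$$\frac{4^H}{96\,tK}\ge\frac{4^H}{480\,k}.$$
Every member of $\mathcal W_k$ has rank at most $k$, so the Eckart–Young theorem gives
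$$\mathsf D(\mathcal P_k)\ge k\Big(\frac{4^H}{480k}\Big)^2\ge c\,\frac{\log^2k}k.$$
The finitely many smaller values of $k$ follow by monotonicity of $\mathsf D(\mathcal P_k)$. ∎

### A.4 Proof of Theorem 7

Let $\mathcal H$ be the class of preferences satisfying Assumptions 1 and 6. We first show that its covering numbers in the supremum norm satisfy
$$\log N_\infty(\mathcal H,\varepsilon)\le C\varepsilon^{-d/\beta},\qquad0<\varepsilon\le1.\tag{5}$$

For $z,z'\in[0,1]^d$, define
$$K(z,z')=\int\sigma(r_\theta(z)-r_\theta(z'))\,d\nu(\theta).$$
Then $\eta$ is the restriction of $K$ to pairs with the same prompt. Let $P_l$ and $P_l'$ be the operators that replace the first and second argument, respectively, by the lower corner of its dyadic cube of side $2^{-l}$. Set $P_{-1}=P_{-1}'=0$ and
$$D_{ll'}=(P_l-P_{l-1})(P'_{l'}-P'_{l'-1})K.$$
Because $\sigma,\sigma'$ and $\sigma''$ are bounded, the Hölder condition gives $|D_{ll'}|\le C2^{-\beta(l+l')}$. The series $\sum_{l,l'\ge0}D_{ll'}$ converges uniformly to $K$.

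Write $s=l+l'$ and $u=\min\{l,l'\}$. Each $(s,u)$ corresponds to at most two pairs $(l,l')$. When the prompts agree, $D_{ll'}$ is constant on each cell of a fixed partition with
$$2^{d_1\max\{l,l'\}+d_2s}=2^{ds-d_1u}$$
cells.

Fix an integer $T\ge0$, and put $\tau=d_1/(2d)$ and $w=T+\tau u-s$. Discard the terms with $w<0$. Summing first over $s$ and then over $u$ bounds their total by $C2^{-\beta T}$.

For $w\ge0$, round the values of $D_{ll'}$ to multiples of $2^{-\beta T-\beta\tau u-w}$. These rounding errors also sum to at most $C2^{-\beta T}$. Each cell has at most $C2^{(1+\beta)w}$ possible rounded values. The logarithm of the number of resulting functions is therefore at most
$$C\sum_{u\ge0}\ \sum_{s:\,w\ge0}(1+w)\,2^{dT-d_1u/2-dw}\le C2^{dT}.$$
This proves (5).

**Upper bound.** By the Arzelà–Ascoli theorem, finite mixtures are uniformly dense in $\mathcal H$. We can thus choose an $\varepsilon$-net $\mathcal Q_n\subset\mathcal H$ of finite mixtures with $\log|\mathcal Q_n|\le C\varepsilon^{-d/\beta}$.

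Every $q\in\mathcal H$ has its logit $f$ in $[-2B,2B]$. On this range,
$$\mathcal E(q)\asymp\mathcal D(q)\asymp\mathbb E(f-f^*)^2.\tag{6}$$
The logistic loss is 1-Lipschitz in the logit. Hence the excess loss of $q$ on one observation is bounded by $4B$ and has second moment at most $C\mathcal E(q)$.

By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ the empirical excess risk of every $q\in\mathcal Q_n$ differs from $\mathcal E(q)$ by at most
$$\tfrac12\mathcal E(q)+\frac Cn\log\frac{2|\mathcal Q_n|}\alpha.$$
Comparing $\hat q$ with a net point within $\varepsilon$ of $\eta$ gives
$$\mathcal E(\hat q)\le C\Big(\varepsilon^2+\frac{\varepsilon^{-d/\beta}+\log(2/\alpha)}n\Big).$$
Choose $\varepsilon=n^{-\beta/(2\beta+d)}$.

**Lower bound.** We use the standard bump construction (Tsybakov, 2009, Chapter 2). Sample prompts and responses uniformly. Fix a nonzero smooth function $\phi$, compactly supported in $(0,1)^d$, with $\int\phi(x,y)\,dy=0$ for every $x$.

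Divide the unit cube into $h^{-d}$ cubes with lower corners $z_i$. For $\omega\in\{0,1\}^{h^{-d}}$, set
$$r_\omega(z)=c_0h^\beta\sum_i\omega_i\,\phi\big((z-z_i)/h\big).$$
For small $c_0$, these rewards satisfy Assumption 6. The zero-mean condition gives
$$\|\Delta_{r_\omega}-\Delta_{r_{\omega'}}\|_2^2=2\|r_\omega-r_{\omega'}\|_2^2\asymp h^{2\beta+d}\,\|\omega-\omega'\|_1.$$

By (6) and the Varshamov–Gilbert bound, there are at least $\exp(ch^{-d})$ single-annotator preferences at pairwise squared $L^2$ distance at least $ch^{2\beta}$. Their $n$-sample relative entropies are at most $Cnh^{2\beta}$. Take $h^{-1}=\lceil C_2n^{1/(2\beta+d)}\rceil$ with $C_2$ large. Fano's inequality then forces every estimator to have worst-case expected squared error at least $c\,n^{-2\beta/(2\beta+d)}$, and $\mathcal E\ge2\mathcal D$ completes the proof. ∎
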